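# Density Estimation from Randomly Sampled Data: A Short Proof of Prakasa Rao's Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary process with marginal density $f$ is sampled at the jumps of a point process. The intensity has bounded time-averaged mean and is non-random or independent of the sampled process. Prakasa Rao (1990) showed that, at a continuity point of $f$, a delta-family estimator inherits the asymptotic normality of its continuous-time counterpart, provided the norming is $o((T/\alpha_T)^{1/2})$. Here $T$ is the time horizon and $\alpha_T<\infty$ is the integral of the squared kernel. We prove this theorem, with its accompanying probability bound, by one application of the definition of intensity to the function $\sqrt{a^2+u^2}$. No martingale theory or stopping argument is used. The proof applies to any limit law and needs only that $f$ be bounded near the point.

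**AMS subject classification.** Primary 62G07; Secondary 62M09, 60G55.

**Keywords and Phrases:** Density estimation, Random sampling, Stochastic intensity, Delta-families.

## 1. Introduction

Delta-family density estimators go back to Watson and Leadbetter (1964). Castellana and Leadbetter (1986) studied them for stationary processes. Estimation from randomly sampled observations was treated by Masry (1983) and, for random fields under independent Poisson sampling, by Takahata (1994).

Prakasa Rao (1990), cited below as [PR], considered sampling by a point process with a stochastic intensity. His main result is Theorem 5.10 for a non-random intensity and Theorem 6.8 for an intensity independent of the process. It transfers asymptotic normality from a continuous-time estimator to the sampled one, under the conditions listed in the abstract. Its quantitative form is his Theorem 5.8 and Proposition 6.6. Theorem 4.1 below contains all four statements, taken at continuity points of $f$ as their proofs require.

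The proof in [PR] quotes Lenglart's (1977) inequality for square integrable martingales and two limit lemmas on delta-families. The shortest variant we know replaces Lenglart's inequality by the Itô isometry and Chebyshev's inequality. The work then lies in the isometry. Its usual proof expands the square of the compensated integral, stops the process to make the cross term integrable, and passes to the limit to remove the stopping.

We expand $\sqrt{a^2+u^2}$ instead of $u^2$. Its derivative is bounded, so every term is integrable from the start, and the required bound follows with no passage to a limit. The two limit lemmas are replaced by one use of the Cauchy–Schwarz inequality. Lemma 3.1 and the proof of Theorem 4.1 form the whole argument. Sections 5 and 6 are supplements.

The ingredients are classical. The inequality in Lemma 3.1 is not new, since it also follows from the isometry. Taylor expansion of a smooth test function is the device of Lindeberg's method, and (3.3) below is the elementary case of Itô's formula for jump processes (cf. Gyöngy and Wu (2020)). The closest arguments we know are in Beiglböck and Siorpaes (2015) and Trauthwein (2022). The former obtain Davis' inequality from a pathwise inequality with a bounded integrand of square-root form. The latter derives moment inequalities for Poisson integrals from an Itô formula. Our contribution is the reduction of Prakasa Rao's theorem to a single elementary computation of this kind.

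## 2. Preliminaries

The setting is that of [PR]. All processes live on a complete probability space with a complete right-continuous filtration $\{\mathcal F_t\}$. The process $X=\{X_t,\ t\ge0\}$ is stationary and progressively measurable, and $X_0$ has density $f$.

The sampling times are the jumps of an adapted counting process $N$ with unit jumps, $N_0=0$ and $E N_t<\infty$ for all $t$. It has *intensity* $\{\lambda_t\}$. This means that $\lambda$ is non-negative and progressively measurable, and that

$$E\int_0^T C_s\,dN_s=E\int_0^T C_s\lambda_s\,ds \tag{2.1}$$

for all $T$ and all predictable $C\ge0$. By taking positive and negative parts, (2.1) also holds for predictable $C$ with $E\int_0^T|C_s|\lambda_s\,ds<\infty$.

**Definition 2.1.** Real functions $\{\delta_T,\ T\ge0\}$ form a *delta-family* if

(i) $\sup_T\int|\delta_T(u)|\,du<\infty$;

(ii) $\int\delta_T(u)\,du=1$ for all $T$;

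(iii) $\sup_{|u|>r}|\delta_T(u)|\to0$ as $T\to\infty$, for every $r>0$;

(iv) $\int_{|u|>r}|\delta_T(u)|\,du\to0$ as $T\to\infty$, for every $r>0$.

Fix a delta-family and a point $x$. As in [PR], the process $\{\delta_T(x-X_s),\ 0\le s\le T\}$ is assumed predictable for each $T$. The sampled estimator and its continuous-time counterpart are

$$\hat f_T(x)=\frac1T\int_0^T\delta_T(x-X_s)\,dN_s,\qquad f_T^*(x)=\frac1T\int_0^T\delta_T(x-X_s)\lambda_s\,ds .$$

We shall use the conditions

$$\limsup_{T\to\infty}\frac1T\int_0^T E(\lambda_s)\,ds<\infty \tag{2.2}$$

and

$$\alpha_T=\int\delta_T^2(u)\,du<\infty\quad\text{for all } T. \tag{2.3}$$

## 3. An inequality for point processes

**Lemma 3.1.** *Let $Z$ be predictable with $V=E\int_0^T Z_s^2\lambda_s\,ds<\infty$, and put*

$$I_t=\int_0^t Z_s\,dN_s-\int_0^t Z_s\lambda_s\,ds,\qquad 0\le t\le T.$$

*Then $E I_T=0$ and $E|I_T|\le\sqrt{2V}$.*

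**Proof.** Since $|Z|\le1+Z^2$, we have

$$E\int_0^T|Z_s|\lambda_s\,ds\le EN_T+V<\infty. \tag{3.1}$$

So $I$ is well defined, and $EI_T=0$ by (2.1).

For $a>0$ let $\varphi(u)=\sqrt{a^2+u^2}$. Then $|\varphi'|\le1$ and $0\le\varphi''\le1/a$. By Taylor's formula,

$$0\le R(u,z):=\varphi(u+z)-\varphi(u)-\varphi'(u)z\le\frac{z^2}{2a}. \tag{3.2}$$

A path of $I$ jumps by $Z_s$ at each of the finitely many jumps of $N$ in $[0,T]$. Between jumps it is absolutely continuous with derivative $-Z_s\lambda_s$. Adding up the changes of $\varphi(I)$ at and between the jumps gives

$$\varphi(I_T)-a=\int_0^T\big[\varphi(I_{s-}+Z_s)-\varphi(I_{s-})\big]\,dN_s-\int_0^T\varphi'(I_{s-})Z_s\,\lambda_s\,ds. \tag{3.3}$$

The process $I_{s-}$ is adapted and left-continuous. Hence the integrands against $dN_s$ and $\lambda_s\,ds$ are both predictable, and both are bounded in absolute value by $|Z_s|$. By (3.1) we may take expectations and apply (2.1):

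$$E\varphi(I_T)-a=E\int_0^T R(I_{s-},Z_s)\lambda_s\,ds\le\frac V{2a}. \tag{3.4}$$

Thus $E|I_T|\le a+V/(2a)$ for every $a>0$. The infimum of the right side is $\sqrt{2V}$. ∎

## 4. $\{\lambda_s\}$ is non-random or independent of $\{X_t\}$

**Theorem 4.1.** *Let $\lambda$ be non-random or independent of $X$, and let (2.2) and (2.3) hold. Suppose $f$ is bounded in a neighbourhood of $x$, as it is when $f$ is continuous at $x$.*

*(i) There is a constant $K$ such that, for all large $T$, $E\hat f_T(x)=Ef_T^*(x)$ and*

$$E|\hat f_T(x)-f_T^*(x)|\le K\,\alpha_T^{1/2}T^{-1/2}. \tag{4.1}$$

*Consequently, for all $\varepsilon>0$ and $\beta_T>0$,*

$$P\big(\beta_T|\hat f_T(x)-f_T^*(x)|>\varepsilon\big)\le K\varepsilon^{-1}\alpha_T^{1/2}T^{-1/2}\beta_T. \tag{4.2}$$

*(ii) Suppose also that $\beta_T>0$ and $\alpha_T^{1/2}T^{-1/2}\beta_T\to0$. If one of*

$$\beta_T\big(f_T^*(x)-Ef_T^*(x)\big),\qquad \beta_T\big(\hat f_T(x)-E\hat f_T(x)\big)$$

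*converges in law as $T\to\infty$, so does the other, to the same limit. In particular, if the first converges to $N(0,h(x))$, so does the second.*

**Proof.** Choose $r,B>0$ with $f\le B$ on $[x-r,x+r]$, and choose $L$ larger than the upper limit in (2.2). For large $T$, Definition 2.1 gives $|\delta_T|\le1$ outside $[-r,r]$ and

$$\frac12\le\int_{-r}^r\delta_T(u)\,du\le(2r\alpha_T)^{1/2},\qquad\text{so that}\quad 1\le8r\alpha_T. \tag{4.3}$$

Splitting according to whether $|x-X_0|\le r$, we get

$$E\,\delta_T^2(x-X_0)\le B\alpha_T+1\le(B+8r)\alpha_T. \tag{4.4}$$

Take $Z_s=T^{-1}\delta_T(x-X_s)$, so that $I_T=\hat f_T(x)-f_T^*(x)$. By independence and stationarity, for large $T$,

$$V=\frac{E\,\delta_T^2(x-X_0)}{T^2}\int_0^TE(\lambda_s)\,ds\le(B+8r)L\,\frac{\alpha_T}T. \tag{4.5}$$

Both estimators are integrable by (3.1) and (2.1). Lemma 3.1 gives the equality of their means and (4.1), with $K^2=2(B+8r)L$. Markov's inequality gives (4.2).

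The two variables in (ii) differ by $\beta_TI_T$, which tends to zero in probability by (4.2). Slutsky's lemma completes the proof. ∎

**Remarks 4.1.** Inequality (4.2) is the bound in Theorem 5.8 and Proposition 6.6 of [PR]. The last sentence of (ii) is his Theorems 5.10 and 6.8. As in those theorems, the asymptotic normality of $f_T^*(x)$ is a hypothesis. The condition cited as "(5.38)" in Theorem 5.10 is a misprint for (5.30), which is the condition on $\beta_T$ above.

We have not assumed that $N$ is independent of $X$. For example, $X$ may react to earlier sampling times.

## 5. Dependent $\{\lambda_s\}$

Independence entered only in (4.5). Any other proof that $V=O(\alpha_T/T)$ therefore yields the same conclusions.

**Proposition 5.1.** *Let $\lambda$ be any intensity, and assume (2.2) and (2.3). Statements (i) and (ii) of Theorem 4.1 hold under either of the following conditions.*

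*(a) There are $r,B>0$ such that, for all large $T$, the measure*

$$\mu_T(A)=\frac1T\,E\int_0^T1_A(X_s)\lambda_s\,ds$$

*is at most $B$ times Lebesgue measure on $[x-r,x+r]$.*

*(b) The density $f$ is bounded near $x$, and for every delta-family $\{d_T\}$,*

$$\sup_s\big|E[d_T(x-X_s)\lambda_s]-E[d_T(x-X_s)]\,E(\lambda_s)\big|\to0\quad\text{as }T\to\infty.$$

**Proof.** Take $L$ and $Z$ as before, and let $T$ be large. Under (a), $\mu_T$ has total mass at most $L$. The splitting used for (4.4), together with (4.3), gives

$$TV=\int\delta_T^2(x-y)\,\mu_T(dy)\le B\alpha_T+L\le(B+8rL)\alpha_T .$$

Under (b), take $r,B$ as in Section 4 and put $d_T=\delta_T^2/\alpha_T$. This function is non-negative with integral one. By (4.3), for each $\rho>0$ and large $T$, we have $d_T\le8r|\delta_T|$ outside $[-\rho,\rho]$. So $\{d_T\}$ is a delta-family.

By (b) and (4.4), $E[d_T(x-X_s)\lambda_s]\le(B+8r)E(\lambda_s)+1$ for all $s$. Hence $TV\le\{(B+8r)L+1\}\alpha_T$. In both cases Lemma 3.1 applies as before. ∎

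**Remarks 5.1.** Condition (b) is condition (7.1) of [PR], and the estimate of $V$ under it is essentially the one in his Proposition 7.2. It follows that the analogues of his Propositions 6.6 and 6.7 need no stronger dependence condition (compare his Remark 7.2).

## 6. Remarks

**Remarks 6.1.** The cross term in the expansion of $I_T^2$ can fail to be integrable under the hypotheses of Lemma 3.1, which is why the usual proof stops the process. Let $Z\equiv1$ and $\lambda_s\equiv\Lambda$, where $\Lambda$ is $\mathcal F_0$-measurable with $E\Lambda<\infty$ and $E\Lambda^{3/2}=\infty$. Given $\Lambda$, the mean of $|I_s|$ is of order $(s\Lambda)^{1/2}$ for large $\Lambda$. Thus $E\int_0^T|I_{s-}|\lambda_s\,ds=\infty$.

Nevertheless, the isometry can be recovered from (3.4). Multiply the equality there by $2a$ and let $a\to\infty$. Then $2a(\varphi(u)-a)$ increases to $u^2$, while $2aR(u,z)\to z^2$ and $0\le2aR(u,z)\le z^2$. Monotone and dominated convergence give $EI_T^2=V$. Under the hypotheses of Theorem 4.1, therefore,

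$$E\big(\hat f_T(x)-f_T^*(x)\big)^2=O(\alpha_T/T).$$

**Remarks 6.2.** Continuity of $f$ at $x$ is not repeated in the statements of Theorems 5.8, 5.10 and 6.8 of [PR], although their proofs use it. Some local condition on $f$ is necessary, as the following example shows.

Let $U$ be uniform on $(0,1)$, let $\xi_0,\xi_1,\dots$ be fair $0$–$1$ variables, and let $N$ be a unit Poisson process, all independent. Use the augmented filtration of $N$, enlarged by putting $U$ and the $\xi_k$ in $\mathcal F_0$. The process

$$X_t=\big(t+U-\lfloor t+U\rfloor\big)^3+2\xi_{\lfloor t+U\rfloor}$$

is stationary and predictable, and $f(y)=y^{-2/3}/6$ on $(0,1)$. Take $x=0$ and, for $T\ge1$,

$$\delta_T=T^6\,1_{[-T^{-6},\,0]},\qquad \beta_T=T^{-7/2}.$$

Then $\alpha_T=T^6$ and $\alpha_T^{1/2}T^{-1/2}\beta_T=T^{-1}\to0$.

While $\lfloor t+U\rfloor=k\ge1$, the process spends time $(1-\xi_k)T^{-2}$ in $[0,T^{-6}]$. Hence

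$$f_T^*(0)=T^3\Big(\sum_{1\le k\le T}(1-\xi_k)+O(1)\Big),\qquad Ef_T^*(0)=E\hat f_T(0)=T^4/2,$$

where the $O(1)$ term is bounded by a constant. So $\beta_T(f_T^*(0)-Ef_T^*(0))$ converges in law to $N(0,1/4)$.

However, the expected number of observations up to time $T$ that fall in $[0,T^{-6}]$ is $1/(2T)$. With probability tending to one, $\hat f_T(0)=0$ and $\beta_T(\hat f_T(0)-E\hat f_T(0))=-\sqrt T/2$. The conclusion of the theorem therefore fails at this point.
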